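\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{Remark}[Theorem]{Remark}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cF}{\mathcal F}
\newcommand{\cD}{\mathcal D}
\newcommand{\cK}{\mathcal K}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\dist}{\operatorname{dist}}

\title{The Third-Order Rate of Universal Variable-to-Fixed Length Lossy Compression for Finite Memoryless Sources\\ of Positive Dispersion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study universal variable-to-fixed length compression at a guaranteed, interior distortion level, for an arbitrary class of full-support memoryless sources with $J$ source letters and $K$ reproduction letters. We give a geometric condition under which one sequence of codes attains a prescribed third-order term of the $\epsilon$-coding rate for every source and every $\epsilon$. If the dispersions are positive, the condition is also necessary. We assume neither smoothness of the rate-distortion function nor uniqueness of the optimal reproduction distribution. The third-order coefficient $\frac12\min\{J+1,K+2\}$ is always attainable, and no smaller function of $J$ and $K$ is. The optimal coefficient need not be a multiple of $\frac12$: for each integer $m\ge2$ it equals $1+\frac12(m+\frac1m)$ for a suitable distortion measure and an open set of sources.
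\end{abstract}

\section{Introduction}
A variable-to-fixed (VF) length lossy code cuts a memoryless stream $X^\infty$ into phrases and replaces each phrase by the index of one of $M$ dictionary words. The code is $D$-semifaithful if every phrase is within per-letter distortion $D$ of its word. All indices cost $\log M$ nats, so a good code is one with long phrases. If the source $P$ is only known to lie in a class $\cP$, the dictionary has to be shared and the phrases get shorter. We ask by how much.

Lossless VF coding goes back to Tunstall \cite{tunstall}, and universal versions appear in \cite{kt,tw}. Truong and Tan \cite{tt} studied the first-order rate of lossy VF codes for a known source. For $D$-semifaithful block codes, logarithmic redundancy bounds were obtained in \cite{zyw} for a known source and in \cite{ys,kz,mw,merhav} for an unknown one.

Finer results hold at a fixed failure probability $\epsilon$. The dispersion $\sigma^2$ of lossy block coding was found in \cite{ik,kv}. For a known finite source, Tan \cite{tan} recently showed that the third-order term at blocklength $n$ is $\frac12\log n$. For universal lossy VF codes, the best result we know is that of Iri \cite{iri}, who bounds the $\epsilon$-coding rate by
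\begin{equation}\label{target}
R+\sigma\sqrt{\frac{R}{\log M}}\,Q^{-1}(\epsilon)+a\,R\,\frac{\log\log M}{\log M}+O\Big(\frac1{\log M}\Big)
\end{equation}
with $a=\Upsilon+J-1+C_H(J+1)$. Here $R$ is the rate-distortion function, $Q$ is the standard normal tail, and both alphabets have $J$ letters. The constant $\Upsilon$ comes from the type covering lemma, and $C_H$ is an assumed bound on the Hessian of $R$. No converse is given there.

The dictionary of \cite{iri} covers type classes one at a time. We instead draw words from a mixture over lengths and reproduction distributions, so that each word serves many types. Such a dictionary leaves some strings uncovered. The parser avoids them by stopping as soon as some next letter would lead to one.

We determine which coefficients $a$ are possible in (\ref{target}). Throughout, the alphabets have finite sizes $J$ and $K$, every source letter can be reproduced within distortion $D$, the sources have full support, and $D$ is an interior distortion level. Attach to each source the set $\cF(P)$ of pairs $(R,q)$, where $R$ is its rate and $q$ is an optimal reproduction distribution. We say that $\cP$ has \emph{order $k$} if, for each small $\delta$, a single probability measure gives mass at least $c_P\delta^k$ to the $\delta$-neighborhood of every $\cF(P)$, where $c_P>0$. For sources of positive dispersion we prove:
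\begin{quote}
One sequence of codes achieves (\ref{target}) with $a=1+k/2$, for every $P\in\cP$ and every $\epsilon$, if and only if $\cP$ has order $k$.
\end{quote}
The ``if'' part also allows zero dispersion. It follows that the coefficient of \cite{iri} can be replaced by $(J+1)/2$, with no Hessian assumption. This value is optimal for Hamming distortion.

In the lossless case, Iri and Kosut \cite{irikosut}, building on \cite{ks}, showed that $a$ is half the number of parameters of an exponential family. No count of parameters describes the lossy case. We exhibit open sets of sources on which $R$ is real analytic and the optimal coefficient is $1+\frac12(m+\frac1m)$. The smallest example has $J=4$, $K=6$ and $a=9/4$.

Several ingredients come from earlier work. Mixture codebooks are used in \cite{kz,mw,merhav}, and converses for almost every source originate with Rissanen \cite{rissanen}. Our lower bound on distortion balls is of the kind proved in \cite{yz}. Our upper bound adapts an argument of \cite{tan}, which combines a reverse change of measure with a pair of inequivalent reproduction letters; we add a penalty for the type of the word. Keeping the quadratic remainder inside the normal approximation is also done in \cite{tan}.

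Sec.~\ref{sec:not} sets up the problem, Sec.~\ref{sec:code} describes the code, and Sec.~\ref{sec:main} states the results. Sec.~\ref{sec:pre} collects estimates, which are used in Secs.~\ref{sec:proof} and~\ref{sec:values} to prove the two theorems. Sec.~\ref{sec:con} concludes.

\section{Notations and Problem Statement}\label{sec:not}
Logarithms are natural, norms are Euclidean, and $L=\log M$. The source alphabet $\cX$ and the reproduction alphabet $\cY$ have sizes $J,K\ge2$. Fix $d:\cX\times\cY\to[0,\infty)$ and $D\ge\max_x\min_yd(x,y)$. This inequality is necessary for a semifaithful code to exist.

A word $y\in\cY^j$, of length $|y|=j$, \emph{covers} a string $x\in\cX^j$ if $d(x,y):=\sum_id(x_i,y_i)\le jD$. Let $B(x)$ be the set of words that cover $x$. We write $T_x,T_y$ for types (empirical distributions), and $T_j$ for the type of $X^j$. All sources are i.i.d., with marginal in
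\[
\cP^\circ=\Big\{P:\ \min_xP(x)>0,\quad \EE_P\min_yd(X,y)<D<\min_y\EE_Pd(X,y)\Big\}.
\]

For distributions $T$ on $\cX$ and $q$ on $\cY$, put
\[
v_{q,\lambda}(x)=\sum_yq(y)e^{-\lambda d(x,y)},\qquad
\Lambda(T,q,\lambda)=-\lambda D-\sum_xT(x)\log v_{q,\lambda}(x),
\]
and $R_0(T,q)=\sup_{\lambda\ge0}\Lambda(T,q,\lambda)$. The function $\Lambda$ is smooth, convex in $q$ and concave in $\lambda$. We use the following standard facts; see \cite[Sec.~9.4]{gallager}, \cite{yz} and \cite[Lemma 2]{tan}.

The rate-distortion function at level $D$ is $R(T)=\min_qR_0(T,q)$. For $P\in\cP^\circ$ it is positive, and the minimizers form the set $\cQ(P)$ of output distributions of optimal test channels. The saddle points of $\Lambda(P,\cdot,\cdot)$ form the set $\cQ(P)\times\{\lambda_P\}$, where $\lambda_P>0$. The vector $v_P=v_{q,\lambda_P}$ is the same for all $q\in\cQ(P)$. Finally,
\[
\tau_P(y):=1-\sum_xP(x)e^{-\lambda_Pd(x,y)}/v_P(x)\ge0,
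\]
with equality on the support of each $q\in\cQ(P)$. The tilted information $\jmath_P=-\lambda_PD-\log v_P$ has mean $R(P)$, and its variance is the dispersion $\sigma^2(P)$. We drop the argument $P$ when it is clear.

A \emph{VF code} $\phi_M$ consists of a dictionary $\cD$ of at most $M$ nonempty words and a Borel encoder. To every stream, the encoder assigns a word of $\cD$ that covers the prefix of the same length $\ell$. The code is \emph{causal} if $\ell$ is a stopping time and the word is a function of $X^\ell$. As in \cite{iri}, the $\epsilon$-coding rate is
\[
R_M(\epsilon,\phi_M,P)=\inf\{r:\ \PP(L/\ell\ge r)\le\epsilon\}.
\]
A sequence $(\phi_M)$ \emph{attains $a$ at $(P,\epsilon)$} if $R_M$ is bounded by (\ref{target}) as $M\to\infty$. The implied constant may depend on $P$ and $\epsilon$. We call $a$ \emph{attainable on $\cP$} if one sequence attains it at all $P\in\cP$ and all $\epsilon\in(0,1)$.

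Let $\cF(P)=\{R(P)\}\times\cQ(P)\subset\mathbb R^{K+1}$. A class $\cP\subset\cP^\circ$ has \emph{order $k$} if there are probability measures $\nu_\delta$ on $\mathbb R^{K+1}$ such that
\begin{equation}\label{order}
\liminf_{\delta\to0}\ \delta^{-k}\,\nu_\delta\{\omega:\dist(\omega,\cF(P))\le\delta\}>0\qquad\text{for every }P\in\cP.
\end{equation}

\textbf{Problem Statement:} Given $\cP\subset\cP^\circ$, find the coefficients that are attainable on $\cP$.

\section{Code Construction}\label{sec:code}
Let $\cP$ have order $k$, and put $\delta=L^{-1/2}$. Generate a random word as follows.
\begin{enumerate}
\item Draw $(r,\tilde q)$ from $\nu_\delta$, and draw a nonempty set $S\subset\cY$ uniformly. Let $q$ be the distribution supported in $S$ that is nearest to $\tilde q$.
\item Draw a length $j\ge1$ with probability proportional to $\exp(-|j-L/r|/\sqrt L)$. If $r\le0$, take $j=1$.
\item Draw $j$ letters independently from $q$.
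\end{enumerate}
Let $W$ be the law of this word, and let $\cD$ be the deterministic dictionary that Lemma~\ref{cover} provides for $W$. Call a string \emph{covered} if a word of $\cD$ covers it.

Having read $x^j$, the parser reads another letter if all $J$ one-letter extensions of $x^j$ are covered. Otherwise it stops and sends the first word that covers $x^j$. All one-letter strings are covered, so the parser starts and every string it reaches is covered. It stops because $\cD$ is finite. The code is therefore causal and $D$-semifaithful. It depends on neither $P$ nor $\epsilon$.

\section{Main Result}\label{sec:main}
The dictionary rests on an approximate covering lemma, proved in Appendix~\ref{app:cover}.

\begin{Lemma}[Covering Lemma]\label{cover}
Let $W$ be a distribution on nonempty words that is invariant under permutations of positions. For $M\ge M_0(J)$ there is a dictionary of at most $M$ words with two properties. It covers every nonempty string of length at most $L/(2\log J)$. For every string $x$ of length at most $L^2$, the uncovered fraction of the type class of $x$ is at most
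\[
\exp\big(-\lfloor M/2\rfloor\,W(B(x))\big)+L^{-2}.
\]
\end{Lemma}

\begin{Theorem}\label{main}
Let $\cP$ be any subset of $\cP^\circ$, and let $a=1+k/2$.
\begin{enumerate}
\item[(i)] If $\cP$ has order $k$, the causal codes of Sec.~\ref{sec:code} satisfy, for all $P\in\cP$ and $\epsilon\in(0,1)$,
\[
R_M(\epsilon,\phi_M,P)\le R+\sigma\sqrt{\frac R{\log M}}\,Q^{-1}(\epsilon)+\Big(1+\frac k2\Big)R\,\frac{\log\log M}{\log M}+O\Big(\frac1{\log M}\Big).
\]
\item[(ii)] Suppose $\sigma>0$ on $\cP$. If $a$ is attainable on $\cP$, by causal or noncausal codes, then $\cP$ has order $k$.
\item[(iii)] Suppose $\sigma>0$ on $\cP$. If a sequence of codes attains $a$ at every $P\in\cP$ for one fixed $\epsilon$, then $\cP$ has order $k$ after the removal of a Lebesgue null subset of the simplex.
\end{enumerate}
\end{Theorem}

The next theorem evaluates this criterion. Call $a$ \emph{unimprovable} on a nonempty open set $U\subset\cP^\circ$ if no sequence of codes attains a smaller coefficient on a subset of $U$ of positive measure, even for a single $\epsilon$.

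\begin{Theorem}\label{values}
\begin{enumerate}
\item[(a)] The coefficient $\frac12\min\{J+1,K+2\}$ is attainable on all of $\cP^\circ$. For every $J,K\ge2$ there are $d$, $D$ and an open set on which it is unimprovable. For Hamming distortion with $\cX=\cY$ and $0<D<1-1/J$, it is unimprovable on $\{P:\min_xP(x)>D/(J-1)\}$.
\item[(b)] Let $\cP\subset\cP^\circ$ be nonempty, with $\sigma(P)>0$ and $\cQ(P)=\{q_P\}$ for all $P\in\cP$. The infimum of the coefficients attainable on $\cP$ is
\[
1+\tfrac12\dim_{\rm pack}\{(R(P),q_P):P\in\cP\},
\]
where $\dim_{\rm pack}$ is the packing dimension.
\item[(c)] For each integer $m\ge2$, with $J=m+2$ and $K=(m+1)!$, there are $d$, $D$ and an open set $U\subset\cP^\circ$ on which $1+\frac12(m+\frac1m)$ is attainable and unimprovable. On $U$, the function $R$ is real analytic and $\sigma>0$.
\end{enumerate}
\end{Theorem}

\begin{Remark}
Lemma~\ref{balls}(b) with $P=T_x$ shows that any type covering constant satisfies $\Upsilon\ge\frac12$. The coefficient of \cite{iri} is thus at least $J-\frac12+C_H(J+1)$, compared with $(J+1)/2$ in (a). By (\ref{Rexp}) below, $\jmath_P$ is the gradient of $R$ up to an additive constant, so the two papers use the same dispersion.
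\end{Remark}

\begin{Remark}
The problem statement of \cite{iri} ends a phrase once a covering word is found, whereas the analysis there ends it when an empirical rate crosses a threshold. Our converse applies to every parsing rule. Our parser, like the one analyzed in \cite{iri}, is a stopping rule that may pass over earlier matches. We make no achievability claim for parsers that must accept the first match.
\end{Remark}

\section{Preliminary Results}\label{sec:pre}

\begin{Lemma}\label{orderlem}
\begin{enumerate}
\item[(a)] Suppose there are probability measures $\mu_\delta$ such that, for each $P\in\cP$, some $c_P>0$ and all small $\delta$,
\[
\int\exp\big(-c_P\dist(\omega,\cF(P))^2/\delta^2\big)\,\mu_\delta(d\omega)\ge c_P\delta^k.
\]
Then $\cP$ has order $k$. In particular, it suffices to find sets $\Omega_\delta$ of $O(\delta^{-k})$ points with $\dist(\Omega_\delta,\cF(P))=O(\delta)$ for each $P\in\cP$.
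\item[(b)] A countable union of classes of order $k$ has order $k$.
\item[(c)] Let $U\subset\cP^\circ$ be open, and suppose $\operatorname{vol}\{P\in U:\dist(\omega,\cF(P))\le\delta\}\le C\delta^\kappa$ for all $\omega$ and $\delta$. Then every subset of $U$ of order $k<\kappa$ is null.
\end{enumerate}
\end{Lemma}
\begin{proof}
(a) Let $\nu_\delta$ be the law of $\omega+\delta\xi$, where $\omega\sim\mu_\delta$ and $\xi$ is independent with density proportional to $e^{-\|\xi\|}$. If $\omega$ is at distance $t\delta$ from $\cF(P)$, the sum lands within $\delta$ of $\cF(P)$ with probability at least $ce^{-t}\ge ce^{-1/(4c_P)}e^{-c_Pt^2}$. This gives (\ref{order}). For the last assertion take $\mu_\delta$ uniform on $\Omega_\delta$.

(b) Mix the measures with weights $2^{-i}$.

(c) By Fubini's theorem, the expression under the $\liminf$ in (\ref{order}) has integral at most $C\delta^{\kappa-k}$ over $U$. By Fatou's lemma, the $\liminf$ is zero almost everywhere.
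\end{proof}

In the rest of this section $P$ ranges over a compact set $\cK\subset\cP^\circ$. The positive constants $c,C,\eta$, and the meaning of ``large'', depend only on $\cK,d,D$. They may change from line to line.

The multiplier $\lambda_P$ is bounded on $\cK$, since the uniform $q$ gives $0<R\le\log K-\lambda_P(D-\EE\min_yd(X,y))$. Limits of saddle points are saddle points, so $\lambda_P$ and $v_P$ are continuous in $P$. We measure the mismatch between $P$ and $q$ by the continuous function
\[
\Delta(P,q)=\|v_{q,\lambda_P}-v_P\|^2+\langle\tau_P,q\rangle+e_P(q)^2,
\]
where
\[
e_P(q)=\sum_{x,y}\frac{P(x)}{v_P(x)}\,q(y)e^{-\lambda_Pd(x,y)}d(x,y)-D.
\]
When $v_{q,\lambda_P}=v_P$, we have $e_P(q)=\partial_\lambda\Lambda(P,q,\lambda_P)$. So $\cQ(P)$ is cut out of the simplex by the equations $v_{q,\lambda_P}=v_P$ and $e_P(q)=0$, which are affine in $q$. Hoffman's bound \cite{hoffman} states that the distance to a nonempty polyhedron is at most a constant times the violation of its defining constraints. Hence
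\begin{equation}\label{hoff}
\Delta(P,q)\ge c_P\dist(q,\cQ(P))^2,
\end{equation}
where $c_P>0$ need not be uniform in $P$. In the other direction, the definition gives
\begin{equation}\label{face}
\Delta(P,q)\le C\|q-q^*\|^2\qquad\text{if }q^*\in\cQ(P)\text{ and }\operatorname{supp}q\subset\operatorname{supp}q^*.
\end{equation}

\begin{Lemma}\label{expand}
Let $T,q$ be distributions, and let $I_P=[\lambda_P/2,2\lambda_P]$.
\begin{enumerate}
\item[(a)] Some $\lambda\in I_P$ satisfies $\Lambda(T,q,\lambda)\ge\langle T,\jmath_P\rangle+c\Delta(P,q)-C\|T-P\|^2$.
\item[(b)] If $\|T-P\|\le\eta$ and $\Delta(P,q)\le\eta$, then $\Lambda(T,q,\cdot)$ is maximized at a point of $I_P$ where $-\partial_\lambda^2\Lambda\ge c$. Moreover $R_0(T,q)\le\langle T,\jmath_P\rangle+C\Delta(P,q)+C\|T-P\|^2$.
\end{enumerate}
\end{Lemma}
\begin{proof}
Write $w=v_{q,\lambda_P}$ and $v=v_P$. Their entries lie in $[c,1]$. With $\psi(t)=t-1-\log t$,
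\[
\Lambda(T,q,\lambda_P)-\langle T,\jmath_P\rangle=\langle\tau_P,q\rangle+\langle P,\psi(w/v)\rangle-\langle T-P,\log(w/v)\rangle.
\]
The second term on the right is comparable to $\|w-v\|^2$, and the third is $O(\|T-P\|\|w-v\|)$. So the left side lies between
\[
\langle\tau_P,q\rangle+c\|w-v\|^2-C\|T-P\|^2\qquad\text{and}\qquad C\Delta(P,q)+C\|T-P\|^2.
\]
Also $g:=\partial_\lambda\Lambda(T,q,\lambda_P)=e_P(q)+O(\|w-v\|+\|T-P\|)$.

For (a), take $\lambda=\lambda_P+\alpha g$ with a small constant $\alpha>0$. Both $g$ and $\partial_\lambda^2\Lambda$ are bounded. Hence $\lambda\in I_P$, and $\Lambda$ increases by at least
\[
\alpha g^2/2\ge\alpha e_P(q)^2/4-C\alpha\big(\|w-v\|^2+\|T-P\|^2\big).
\]
For small $\alpha$ this proves (a).

For (b), note that $-\partial^2_\lambda\Lambda$ is the $T$-average of the variances of $d(x,Y)$ under the tilted laws $q(y)e^{-\lambda d(x,y)}/v_{q,\lambda}(x)$. It is positive when $T=P$ and $q\in\cQ(P)$. Otherwise each $d(x,\cdot)$ would be constant on the support of $q$, and $\Lambda(P,q,\lambda)=\lambda(\EE d(X,y)-D)$, with $y$ in that support, would be unbounded. By compactness, $-\partial_\lambda^2\Lambda\ge c$ on $I_P$ once $\eta$ is small. Since $|g|\le C\sqrt\eta$, the maximizer lies in $I_P$ for small $\eta$. The maximum exceeds $\Lambda(T,q,\lambda_P)$ by at most $g^2/(2c)$.
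\end{proof}

The next statement takes the place of a Hessian assumption.

\begin{Corollary}
For $T$ and $P'\in\cK$ close enough to $P$, and all $q$,
\begin{align}
|R(T)-\langle T,\jmath_P\rangle|&\le C\|T-P\|^2,\label{Rexp}\\
\Delta(P,q)&\le C\Delta(P',q)+C\|P'-P\|^2,\label{Dcomp}\\
|\sigma(P')-\sigma(P)|&\le C\|P'-P\|.\label{slip}
\end{align}
\end{Corollary}
\begin{proof}
For (\ref{Rexp}), use Lemma~\ref{expand}(a) for all $q$ and Lemma~\ref{expand}(b) for one $q\in\cQ(P)$.

As $\Delta$ is bounded, (\ref{Dcomp}) is trivial if $\Delta(P',q)>\eta$. Otherwise part (b) at $P'$ gives $R_0(P',q)\le R(P')+C\Delta(P',q)$. Compare this with part (a) at $P$ with $T=P'$, and use (\ref{Rexp}).

Finally let $h=\|P'-P\|$. Applying (\ref{Rexp}) at both $P$ and $P'$ gives $\langle T,\jmath_P-\jmath_{P'}\rangle=O(h^2)$ whenever $\|T-P\|\le h$. So $\jmath_P-\jmath_{P'}$ is within $O(h)$ of a constant vector. Since $P'/P=1+O(h)$, (\ref{slip}) follows.
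\end{proof}

For $x\in\cX^j$ define
\[
\chi(x)=j\sum_{x'\in\cX}\frac{(T_x(x')-P(x'))^2}{P(x')},\qquad G^\pm(x)=\sum_{i=1}^j\jmath_P(x_i)\pm b\,\chi(x),
\]
where $b$ is fixed and at least the constant $C$ of Lemma~\ref{expand}. Write $G_j^\pm=G^\pm(X^j)$. The next lemma is proved in Appendix~\ref{app:balls}.

\begin{Lemma}[Distortion Balls]\label{balls}
Let $j$ be large, and let $x\in\cX^j$ satisfy $\|T_x-P\|\le\eta$.
\begin{enumerate}
\item[(a)] If $\Delta(P,q)\le\eta$, then $q^j(B(x))\ge cj^{-1/2}\exp(-G^+(x)-Cj\Delta(P,q))$.
\item[(b)] Each $y\in\cY^j$ covers at most a fraction $Cj^{-1/2}\exp(-G^-(x)-cj\Delta(P,T_y))$ of the type class of $x$.
\end{enumerate}
\end{Lemma}

The processes $G^\pm_j$ need not increase with $j$. Part (b) below controls their returns across a threshold. Put $\rho=R(P)/4$.

\begin{Lemma}\label{walk}
Suppose $\sigma>0$ on $\cK$, and let $G$ be $G^+$ or $G^-$. The following hold for all real $u$.
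\begin{enumerate}
\item[(a)] $\big|\PP(G_j>u)-Q\big(\frac{u-jR}{\sigma\sqrt j}\big)\big|\le C/\sqrt j$. Hence $G_j$ falls in any unit interval with probability at most $C/\sqrt j$, and $\EE e^{-|G_j-u|}\le C/\sqrt j$.
\item[(b)] For small $\eta$, large $i$ and all $j>i$,
\[
\PP\Big(\max_{i\le l\le j}\|T_l-P\|\le\eta,\ G_i\ge u,\ G_j\le u+2\rho(j-i)\Big)\le Ci^{-1/2}e^{-c(j-i)}.
\]
\end{enumerate}
\end{Lemma}
\begin{proof}
(a) The vector $Z=\sqrt j\,(T_j-P)/\sqrt P$ is a normalized sum of bounded i.i.d.\ vectors with identity covariance in a space of dimension $J-1$. In suitable orthonormal coordinates,
\[
\frac{G_j-jR}{\sigma\sqrt j}=Z_1+\beta\|Z\|^2,\qquad|\beta|\le C/\sqrt j.
\]
So $\{G_j>u\}$ is the event that $Z$ lies in a ball or in its complement. For such sums, the probability of any convex set is within $C/\sqrt j$ of its Gaussian value \cite{bentkus}. We may therefore take $Z$ to be standard normal.

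The events $Z_1+\beta Z_1^2>t$ and $Z_1>t$ differ only if $|Z_1-t|\le|\beta|Z_1^2$. In that case either $|Z_1|>1/(2|\beta|)$, or $|Z_1|\ge2|t|/3$ and $|Z_1-t|\le4|\beta|t^2$. Both events have probability $O(|\beta|)$, uniformly in $t$. The independent shift $\beta\sum_{l\ge2}Z_l^2$ changes the normal tail by a further $O(|\beta|)$.

(b) Expanding the square gives $|\chi(X^{l+1})-\chi(X^l)|\le C(\|T_l-P\|+1/l)$. On the event in question this is at most $\rho/b$, so
\[
0\le G_i-u\le Y:=3\rho(j-i)-\sum_{l=i+1}^j\jmath_P(X_l).
\]
The variable $Y$ is independent of $G_i$. By (a), the probability is at most $Ci^{-1/2}\EE[(1+Y)\mathbf 1\{Y\ge0\}]$. Since $Y\le C(j-i)$ and $\EE Y=-\rho(j-i)$, Hoeffding's inequality completes the proof.
\end{proof}

\section{Proof of Theorem \ref{main}}\label{sec:proof}
We first restate (\ref{target}) in terms of phrase lengths. Put $z_\epsilon=Q^{-1}(\epsilon)$ and
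\[
N=N(P,\epsilon)=\frac{L-\sigma z_\epsilon\sqrt{L/R}-a\log L}{R}.
\]
Then $L/N$ has the expansion (\ref{target}). Also $R_M=L/n^*$, where $n^*$ is the largest integer with $\PP(\ell<n^*)\le\epsilon$. Hence $a$ is attained at $(P,\epsilon)$ if and only if there is a positive integer $t$ such that
\begin{equation}\label{good}
\PP(\ell<n)\le\epsilon\quad\text{for }n=\lfloor N\rfloor-t\text{ and all }M>t.
\end{equation}
For this $n$ and large $M$ we have $\sqrt n=\sqrt{L/R}+O(1)$. Therefore
\begin{equation}\label{invert}
|n-L/R|\le C\sqrt L,\qquad nR+\sigma z_\epsilon\sqrt n=L-a\log L-tR+O(1).
\end{equation}
The constants here do not depend on $t$ once $L\ge t^2$.

\subsection{Threshold Design}
Fix $P\in\cP$ and $\epsilon$, and let $n=\lfloor N\rfloor-t$. In this subsection and the next, constants may depend on $P$ and $\epsilon$ but not on $t$, and $M$ is large given $t$. Let $j_0=\lfloor L/(2\log J)\rfloor$.

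The nearest-point map onto a face of the simplex does not increase distances to points of that face. By (\ref{order}) and (\ref{face}), Step 1 therefore yields $|r-R|\le L^{-1/2}$ and $\Delta(P,q)\le C/L$ with probability at least $cL^{-k/2}$. In that case $|n-L/r|\le C\sqrt L$, so Step 2 selects each $j\le n$ with probability at least $cL^{-1/2}e^{-\rho(n-j)}$. Lemma~\ref{balls}(a) now gives
\begin{equation}\label{key}
W(B(x))\ge cL^{-a}\exp\big(-G^+(x)-\rho(n-j)\big)
\end{equation}
for $j_0<j\le n$ and all $x\in\cX^j$ with $\|T_x-P\|\le\eta$.

For a parameter $s\ge0$, define the thresholds
\[
u_j=L-a\log L-s-2\rho(n-j).
\]
Changing the last letter of a string changes $G^+$ by at most a constant $C_0$. Let $\mathcal B_j$ be the set of uncovered $x\in\cX^j$ with $\|T_x-P\|\le\eta$ and $G^+(x)\le u_j+C_0$. Strings of one type are equally likely. So Lemma~\ref{cover}, (\ref{key}) and the inequality $e^{-v}\le1/v$ give
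\begin{equation}\label{bad}
\PP(X^j\in\mathcal B_j)\le Ce^{-s-\rho(n-j)}\,\EE e^{-|G_j^+-u_j|}+L^{-2},\qquad j_0<j\le n.
\end{equation}

\subsection{Coding Rate Analysis}
Let $\mathcal T$ be the event that $\|T_j-P\|\le\eta/2$ for all $j>j_0$. By Hoeffding's inequality, $\PP(\mathcal T^c)\le Ce^{-cL}$. Let $\mathcal O$ be the event that $G^+_j>u_j$ for some $j_0<j\le n$.

If $\ell<n$, then some extension $X^{j-1}x'$ with $j_0<j\le n$ is uncovered. On $\mathcal T\setminus\mathcal O$ this extension belongs to $\mathcal B_j$. Moreover $\PP(X^{j-1}x'\in\mathcal B_j)\le\PP(X^j\in\mathcal B_j)/P(x')$. Thus
\begin{equation}\label{overflow}
\PP(\ell<n)\le\PP(\mathcal T\cap\mathcal O)+C\sum_{j_0<j\le n}\PP(X^j\in\mathcal B_j)+Ce^{-cL}.
\end{equation}

Suppose $\sigma>0$, and take $s=0$. By (\ref{bad}) and Lemma~\ref{walk}(a), the sum in (\ref{overflow}) is $O(L^{-1/2})$. Applying Lemma~\ref{walk}(b) to each pair of times $(j,n)$ and summing gives $\PP(\mathcal T\cap\mathcal O)\le\PP(G^+_n>u_n)+C/\sqrt L$. By Lemma~\ref{walk}(a) and (\ref{invert}),
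\[
\PP(\ell<n)\le Q\Big(z_\epsilon+\frac{tR-C}{\sigma\sqrt n}\Big)+\frac C{\sqrt L}.
\]
For a large enough constant $t$, this is at most $\epsilon$ for all large $M$.

Suppose $\sigma=0$, and take $s=tR/2$. Then $G_j^+=jR+b\chi(X^j)$ and $u_j-jR\ge s+2\rho(n-j)$. Hoeffding's inequality gives $\PP(\chi(X^j)>v)\le Ce^{-cv}$, so $\PP(\mathcal O)\le Ce^{-cs}$. By (\ref{bad}) and (\ref{overflow}), $\PP(\ell<n)\le Ce^{-cs}+o(1)$. This too is at most $\epsilon$ for large $t$.

In both cases (\ref{good}) holds after enlarging $t$. This proves (i).

\subsection{Converse}
The following lemma shows that a good dictionary must contain many words of about the right length and type.

\begin{Lemma}\label{oneshot}
Let $P$ range over a compact subset of $\cP^\circ$ on which $\sigma>0$, and let $z_\epsilon$ range over a bounded set. If $n$ is large and a VF code has $\PP(\ell<n)\le\epsilon$, then
\[
\sum_{y\in\cD}\exp\big(-c\big||y|-n\big|-cn\Delta(P,T_y)\big)\ge c\sqrt n\,\exp\big(nR+\sigma z_\epsilon\sqrt n\big).
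\]
\end{Lemma}
\begin{proof}
Let $u=nR+\sigma z_\epsilon\sqrt n-A$ for a constant $A$. Let $\mathcal E$ be the event that $\|T_j-P\|\le\eta$ and $G_j^-\ge u+2\rho(j-n)$ for all $j\ge n$. By Hoeffding's inequality and Lemma~\ref{walk}(b), $\PP(\mathcal E^c)\le\PP(G_n^-<u)+C/\sqrt n$. By Lemma~\ref{walk}(a), we can fix $A$ so that this is at most $1-\epsilon-n^{-1/2}$ for large $n$. Then $\PP(\mathcal E,\ \ell\ge n)\ge n^{-1/2}$.

If $\ell\ge n$, some $y\in\cD$ of length $j\ge n$ covers $X^j$. Fix such a word and put $u'=u+2\rho(j-n)$. Keep only the conditions of $\mathcal E$ at time $j$, and condition on $T_j$. Lemmas~\ref{balls}(b) and~\ref{walk}(a) give
\[
\PP(\mathcal E,\ y\text{ covers }X^j)\le\frac{C}{\sqrt j}\,e^{-cj\Delta(P,T_y)}\,\EE\big[e^{-G^-_j}\mathbf 1\{G_j^-\ge u'\}\big]\le\frac Cn\,e^{-u'-cn\Delta(P,T_y)}.
\]
Summing over these words proves the lemma.
\end{proof}

Fix a sequence of codes as in (ii) or (iii). We claim the following for every $P\in\cP$ in case (ii), and for almost every $P\in\cP$ in case (iii). For all large $M$, at least $c\sqrt L$ integers $n$ with $|n-L/R|\le C_1\sqrt L$ satisfy
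\begin{equation}\label{many}
\sum_{y\in\cD}\exp\big(-c\big||y|-n\big|-cL\Delta(P,T_y)\big)\ge cML^{1/2-a}.
\end{equation}
Constants may now depend on $P$ and on the sequence of codes.

\emph{Case (ii).} Fix $P$. Every $\epsilon$ satisfies (\ref{good}) for some $t$. So one value of $t$ works for a set of $z_\epsilon\in[0,1]$ of positive measure. The number $N$ is affine in $z_\epsilon$ with slope $-\sigma R^{-3/2}\sqrt L$. Hence $n=\lfloor N\rfloor-t$ takes at least $c\sqrt L$ values on this set. Each of them satisfies (\ref{many}), by Lemma~\ref{oneshot} and (\ref{invert}).

\emph{Case (iii).} Let $E_t$ be the Borel set of sources in $\cP^\circ$ that satisfy (\ref{good}). These sets cover $\cP$. By Lebesgue's density theorem, almost every $P\in\cP$ is a density point of some $E_t$. For such $P$ and large $M$, the set $E_t$ fills at least half of the ball $\|P'-P\|\le L^{-1/2}$ in the simplex. On this ball, (\ref{Rexp}) and (\ref{slip}) give
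\[
N(P',\epsilon)=N(P,\epsilon)-L\,\langle P'-P,\jmath_P\rangle/R(P)^2+O(1).
\]
Since $\sigma(P)>0$, the vector $\jmath_P$ is not constant. Each value of $\lfloor N(P',\epsilon)\rfloor$ is therefore confined to a slab of relative volume $O(L^{-1/2})$. So $n=\lfloor N(P',\epsilon)\rfloor-t$ takes at least $c\sqrt L$ values on the part of $E_t$ in the ball. Apply Lemma~\ref{oneshot} and (\ref{invert}) at $P'$. By (\ref{Dcomp}), $\Delta(P',q)\ge c\Delta(P,q)-C/L$, and (\ref{many}) follows. This proves the claim.

Now sum (\ref{many}) over these $n$. For each word, $\sum_ne^{-c||y|-n|}\le C$. Words with $||y|-L/R|>2C_1\sqrt L$ contribute at most $CMe^{-c\sqrt L}$ in total, which is negligible. For every other word, $|L/|y|-R|\le CL^{-1/2}$. By (\ref{hoff}), the point $\omega_y=(L/|y|,T_y)$ then satisfies
\[
L\dist(\omega_y,\cF(P))^2\le C+CL\Delta(P,T_y).
\]
Since $|\cD|\le M$, we obtain
\[
\frac1{|\cD|}\sum_{y\in\cD}\exp\big(-cL\dist(\omega_y,\cF(P))^2\big)\ge cL^{1-a}=cL^{-k/2}.
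\]
Given $\delta$, take $M=\lceil e^{1/\delta^2}\rceil$, and let $\mu_\delta$ be the empirical distribution of the points $\omega_y$. This measure does not depend on $P$. Lemma~\ref{orderlem}(a) gives (ii) and (iii). \qed

\begin{Remark}
For a single source with $\sigma>0$, Theorem~\ref{main} shows that the least attainable coefficient is $1$. A code designed for one $\epsilon$ can attain $\frac12$. To see this, draw the letters from some $q\in\cQ(P)$, and the length $j\le n$ with probability proportional to $e^{-\rho(n-j)}$. Then (\ref{key}) holds with $a=\frac12$, and the rest of the analysis is unchanged. So the null set in (iii) cannot be omitted.
\end{Remark}

\section{Proof of Theorem \ref{values}}\label{sec:values}
By Theorem~\ref{main}, it suffices to compute orders. In particular, $1+\kappa/2$ is unimprovable on $U$ if $\sigma>0$ almost everywhere on $U$ and the volume bound of Lemma~\ref{orderlem}(c) holds locally.

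\subsection{The Class of All Sources}
The uniform measure on the product of $[0,\log K]$ with the simplex over $\cY$ shows that $\cP^\circ$ has order $K$. Next take a $\delta$-net of $\cP^\circ$ with $O(\delta^{-(J-1)})$ points. Form $\Omega_\delta$ by choosing one point of $\cF(P')$ for each net point $P'$. By (\ref{Rexp}), (\ref{Dcomp}) and (\ref{hoff}), $\dist(\Omega_\delta,\cF(P))=O(\delta)$ for each $P$. So $\cP^\circ$ also has order $J-1$. This proves attainability in (a).

For sharpness, let $s=\min\{J,K\}$ and $0<D<1-1/s$. Use Hamming distortion between the first $s$ letters of the two alphabets. Give any further source letter the constant distortion $D$, and any further reproduction letter the constant distortion $2$. Optimal test channels never use the latter.

Let $\alpha$ be the probability of the first $s$ source letters, and let $p$ be their conditional distribution. Then $\Lambda(P,q,\lambda)=\alpha\Lambda(p,q,\lambda)$. Let $U$ be the set of full-support sources with $\min_xp_x>\beta:=D/(s-1)$. On $U$, the classical solution for Hamming distortion \cite[Sec.~9.5]{gallager} gives
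\[
R(P)=\alpha\big(H(p)-H(D,1-D)-D\log(s-1)\big),\qquad\cQ(P)=\Big\{\frac{p-\beta}{1-s\beta}\Big\},
\]
where $H$ is entropy. The smooth map $P\mapsto\cF(P)$ has rank $J-1$ if $J\le K$. It has rank $K$ if $J>K$, because $\alpha$ is then a free coordinate. So the volume bound holds locally with $\kappa=\min\{J-1,K\}$. The gradient of $R$, and hence $\sigma$, vanishes at no more than one point of $U$. This proves (a).

\subsection{Unique Reproduction Distributions}
Let $F=\{(R(P),q_P):P\in\cP\}$. Its packing dimension is the infimum of those $k$ for which $F$ is a countable union of sets having $\delta$-nets of size $O(\delta^{-k})$ \cite[Ch.~3]{falconer}. For any such $k$, the class $\cP$ has order $k$ by Lemma~\ref{orderlem}(a,b).

Conversely, suppose (\ref{order}) holds. Let $F_i$ be the set of points of $F$ whose $\delta$-ball has $\nu_\delta$-mass at least $\delta^k/i$ for all $\delta\le1/i$. Then $F=\bigcup_iF_i$. For small $\delta$, there are at most $i\delta^{-k}$ disjoint $\delta$-balls centered in $F_i$. So $F_i$ has a $2\delta$-net of at most that size, and $\dim_{\rm pack}F\le k$. This proves (b).

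\subsection{Fractional Orders on Open Sets}
Let $\cX=\{0,\dots,m\}\cup\{*\}$, and let $\cY$ be the set of permutations of $\{0,\dots,m\}$. Put $\gamma=(-1/4)^m$ and $D=m(m+1)/2+\gamma$. Define
\[
d(0,y)=y(0),\qquad d(x,y)=D+y(x)\quad(1\le x\le m),\qquad d(*,y)=D.
\]
Then $\max_x\min_yd(x,y)=D$. Write $P=(\alpha p,1-\alpha)$, where $p$ is a distribution on $\{0,\dots,m\}$.

\emph{Saddle points.} The matrix $\Pi_q(x,i)=q\{y:y(x)=i\}$ is doubly stochastic. By Birkhoff's theorem, every doubly stochastic matrix arises from some $q$. For $z=e^{-\lambda}$ put
\[
Z(z)=\sum_{i=0}^mz^i,\qquad g_z(i)=\frac{z^i}{Z(z)},\qquad E(z)=\sum_{i=0}^mi\,g_z(i).
\]
Note that $E'(z)>0$. Substitution gives
\[
\Lambda(P,q,\lambda)=\alpha\Big(-\lambda Dp_0-\log Z(z)-\sum_{x=0}^mp_x\log(\Pi_qg_z)_x\Big).
\]
The last term in parentheses is a cross entropy. It is at least $H(p)$, with equality exactly when $\Pi_qg_z=p$, and at such a point its $\lambda$-derivative vanishes. So $(q,\lambda)$ with $\lambda>0$ is a saddle point whenever
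\begin{equation}\label{saddle}
E(z)=Dp_0\qquad\text{and}\qquad\Pi_qg_z=p.
\end{equation}
If (\ref{saddle}) has a solution, then
\begin{equation}\label{exR}
R(P)=\alpha\big(H(p)-H(g_z)\big),\qquad\cQ(P)=\{q:\Pi_qg_z=p\}.
\end{equation}
For every doubly stochastic $\Pi$,
\begin{equation}\label{poly}
(\Pi g_z)_0-\frac{E(z)}D=\frac{f_\Pi(z)}{DZ(z)},\qquad\text{where }f_\Pi(z)=\sum_{i=0}^m\big(D\,\Pi(0,i)-i\big)z^i.
\end{equation}
We always have $f_\Pi(1)=\gamma\ne0$. Thus $f_\Pi$ may vanish to order $m$ at a point, but never to higher order. This is the origin of the exponent $1/m$.

\emph{The open set.} Take $\zeta$ near $\frac12$, and a small vector $\xi\in\mathbb R^m$ with zero sum. Define row $0$ of a matrix $\Pi=\Pi^{\zeta,\xi}$ by requiring
\[
f_\Pi(z)=\gamma\Big(\frac{z-\zeta}{1-\zeta}\Big)^m,
\]
and define the other rows by
\[
\Pi(x,i)=\frac{1-\Pi(0,i)}m+\xi_x\big(\mathbf 1\{i=0\}-\mathbf 1\{i=1\}\big).
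\]
All row and column sums equal $1$. At $\zeta=\frac12$ we have $f_\Pi(z)=((1-2z)/4)^m$. Its constant term is positive and its coefficients have modulus less than $1$. Hence all entries of $\Pi^{\zeta,\xi}$ are positive for $(\zeta,\xi)$ near $(\frac12,0)$.

Parametrize sources by $(\alpha,z,\xi)$ through $p=\Pi^{z,\xi}g_z$. Explicitly,
\[
p_0=E(z)/D,\qquad p_x=(1-p_0)/m+\xi_x\big(g_z(0)-g_z(1)\big)\quad(1\le x\le m).
\]
These are analytic coordinates on the simplex near $(\alpha,z,\xi)=(\frac12,\frac12,0)$. Let $U$ be a small open coordinate box around this point.

Every $P\in U$ admits a solution of (\ref{saddle}), so $R$ is analytic on $U$ by (\ref{exR}). A positive doubly stochastic matrix strictly increases the entropy of a nonuniform distribution, so $R(P)>0$. Also $\EE\min_yd(X,y)=D(1-\alpha p_0)<D$. Thus $U\subset\cP^\circ$. Since $\jmath_P(*)=0\ne R(P)$, the dispersion is positive.

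\emph{Upper bound on the order.} For the source $(\alpha,z,\xi)$, equation (\ref{poly}) and the formula for the other rows give
\[
\|\Pi^{\zeta,\xi'}g_z-p\|\le C\big(|z-\zeta|^m+\|\xi-\xi'\|\big).
\]
Let $\zeta$ run over a grid of spacing $\delta^{1/m}$. Let $\xi'$, which has $m-1$ free coordinates, and $r\in[0,\log K]$ run over grids of spacing $\delta$. For each triple take a point $(r,q)$ with $\Pi_q=\Pi^{\zeta,\xi'}$. There are $O(\delta^{-m-1/m})$ such points. By (\ref{exR}) and Hoffman's bound, each $\cF(P)$ is within $O(\delta)$ of one of them. So $U$ has order $m+1/m$.

\emph{Lower bound on the order.} Fix $\omega=(r,\tilde q)$, and let $q$ be the distribution nearest to $\tilde q$. If $P\in U$ and $\dist(\omega,\cF(P))\le\delta$, then
\[
\|\Pi_qg_z-p\|\le C\delta\qquad\text{and}\qquad|R(P)-r|\le\delta.
\]
By (\ref{poly}), $|f_{\Pi_q}(z)|\le C\delta$. Suppose the set of $z\in[0,1]$ with this property has measure $h>0$. It then contains $m+1$ points at mutual distances at least $h/(2m+2)$. Lagrange interpolation at these points gives $|\gamma|=|f_{\Pi_q}(1)|\le C\delta h^{-m}$. Hence $h\le C\delta^{1/m}$.

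Given $z$, the first condition confines $\xi$ to a set of volume $O(\delta^{m-1})$. Given $z$ and $\xi$, the second confines $\alpha$ to an interval of length $O(\delta)$. All constants are independent of $\omega$. So the volume bound holds with $\kappa=m+1/m$, which proves (c). \qed

\section{Conclusion}\label{sec:con}
For full-support finite memoryless sources of positive dispersion at an interior distortion level, we characterized the third-order coefficients that one sequence of VF codes can attain for all sources in a class and all $\epsilon$. The answer depends only on the geometry of the sets $\{R(P)\}\times\cQ(P)$. It need not be a multiple of $\frac12$, even on open classes. We leave open the converse at zero dispersion, achievability for parsers that must accept the first match, and sources with memory.

\appendix
\section{Proof of Lemma \ref{cover}}\label{app:cover}
There are at most $(L^2+1)^{J+1}$ type classes of length $j\le L^2$. Call such a class \emph{light} if some word covers at least a fraction $M^{-2/3}$ of it. Every string is covered by some word, so all classes with $j\le L/(2\log J)$ are light.

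For a light class, take $\lceil M^{2/3}(j\log J+1)\rceil$ independent random permutations of that word. The expected number of strings of the class left uncovered is less than $1$, so some choice covers the whole class. For large $M$, covering all light classes in this way takes at most $M/2$ words.

Add $\lfloor M/2\rfloor$ independent words drawn from $W$. Consider a class that is not light, and let $x$ belong to it. The fraction of the class left uncovered by the new words has mean at most $\exp(-\lfloor M/2\rfloor W(B(x)))$. Replacing one word changes this fraction by at most $M^{-2/3}$. By the bounded differences inequality \cite{mcd}, the fraction exceeds its mean by $L^{-2}$ with probability at most $\exp(-4M^{1/3}L^{-4})$. A union bound over the classes completes the proof. \qed

\section{Proof of Lemma \ref{balls}}\label{app:balls}
Write $T=T_x$.

(a) Let $\lambda$ be the maximizer in Lemma~\ref{expand}(b). Draw independent letters $Y_i$ with laws $q(y)e^{-\lambda d(x_i,y)}/v_{q,\lambda}(x_i)$. Then $S=d(x,Y^j)-jD$ is a sum of independent bounded terms, with mean zero and variance between $cj$ and $Cj$. By the Berry--Esseen theorem, $\PP(-A\le S\le0)\ge c/\sqrt j$ for a large constant $A$. Therefore
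\[
q^j(B(x))=e^{-jR_0(T,q)}\,\EE\big[e^{\lambda S}\mathbf 1\{S\le0\}\big]\ge cj^{-1/2}e^{-jR_0(T,q)}.
\]
Lemma~\ref{expand}(b) gives the claim.

(b) Let $q=T_y$, and take $\lambda$ from Lemma~\ref{expand}(a). Define a reverse channel by
\[
V(x'|y')=\frac{T(x')e^{-\lambda d(x',y')}}{v_{q,\lambda}(x')\,h(y')},
\]
where $h(y')$ is the normalizing constant. All entries of $V$ are at least $c$. We have $\sum_{y'}q(y')h(y')=1$, so $\prod_ih(y_i)\le1$ by the inequality of arithmetic and geometric means.

Draw independent letters $\tilde X_i\sim V(\cdot|y_i)$, and put $S=d(\tilde X^j,y)-jD$. Let $\mathcal A$ be the event that $\tilde X^j$ has type $T$. By Stirling's formula, the type class of $x$ has probability at least $cj^{-(J-1)/2}$ under the product law $T^j$. Changing measure from $T^j$ to the law of $\tilde X^j$ bounds the covered fraction by
\[
Cj^{(J-1)/2}\,e^{-j\Lambda(T,q,\lambda)}\,\EE\big[e^{\lambda S}\mathbf 1\{S\le0\}\mathbf 1_{\mathcal A}\big].
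\]
We may assume that $y$ covers some string of type $T$. It then suffices to prove
\begin{equation}\label{local}
\PP(\mathcal A,\ S\in I)\le Cj^{-J/2}\qquad\text{for every unit interval }I.
\end{equation}
Indeed, summing (\ref{local}) over intervals bounds the expectation by $Cj^{-J/2}$, and Lemma~\ref{expand}(a) gives the claim.

Call two reproduction letters equivalent if their columns of $d$ differ by a constant. Let $y'$ be a most frequent letter of $y$. Among the letters equivalent to $y'$, let $y_0$ have the smallest column. If $n'$ positions of $y$ hold letters inequivalent to $y'$, then every string of type $T$ is at distortion at least $j\,\EE_Td(X,y_0)-n'\max d$ from $y$. For small $\eta$ we have $\EE_Td(X,y_0)\ge D+c$, so $n'\ge cj$.

Hence there are at least $cj$ disjoint pairs of positions holding $(y',y'')$, for one letter $y''$ inequivalent to $y'$. Choose source letters $x',x''$ with
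\[
\theta=d(x',y')+d(x'',y'')-d(x'',y')-d(x',y'')\ne0.
\]
Call a pair \emph{active} if $\tilde X^j$ equals $(x',x'')$ or $(x'',x')$ on it. Except with probability $e^{-cj}$, at least $cj$ pairs are active.

Condition on the set of active pairs and on all letters outside them. This determines the type of $\tilde X^j$. The variable $S$ is then a constant plus $\theta$ times a binomial variable, with one trial per active pair and success probability in $[c,1-c]$. If at least $cj$ pairs are active, $S\in I$ has conditional probability at most $C/\sqrt j$. Thus
\[
\PP(\mathcal A,\ S\in I)\le Cj^{-1/2}\,\PP(\mathcal A)+e^{-cj}.
\]
Finally, condition on the letters at the positions where $y_i\ne y'$. The remaining letters, at least $j/K$ of them, are i.i.d.\ with all probabilities at least $c$. By Stirling's formula, each value of their count vector has probability at most $Cj^{-(J-1)/2}$. The same bound follows for $\PP(\mathcal A)$, which proves (\ref{local}). \qed

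\end{document}
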